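# LOCAL CONVERGENCE OF ITERATIVE CONDITIONAL ESTIMATION WITH BLOCK PSEUDO-LIKELIHOOD, AND APPLICATION TO ATTRACTIVE PLANAR FIELDS AT EVERY TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a hidden Markov field, iterative conditional estimation (ICE) can avoid the partition function by using a pseudo-likelihood. We show that this can fail, and how to repair it. For Besag's pseudo-likelihood, and for its version with blocks of any prescribed size, there is a hidden planar Ising model in which ICE has no stable fixed point near the true parameter. Conversely, take a finite-range field with exponential-family noise, locally identifiable from moments, whose posterior forgets boundary conditions exponentially fast. Then every large enough block size, independent of the image size, makes ICE converge geometrically from a fixed neighbourhood of the true parameter. The estimate is asymptotically normal at rate $\sqrt n$, even with one exact simulation per iteration. We prove the forgetting property for all attractive planar pair interactions with linearly independent class densities. This covers every temperature and noise level, including critical points and phase coexistence.

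*Index Terms*: Iterative conditional estimation, hidden Markov fields, pseudo-likelihood, phase transition, asymptotic normality

## 1. INTRODUCTION

ICE turns a complete-data estimator into an incomplete-data one by repeatedly taking its conditional expectation under the current parameter. Its main use is image segmentation with hidden Markov fields. There the EM method needs the partition function, whereas ICE may use a cheaper estimator such as Besag's pseudo-likelihood [2]. Chalmond's algorithm [3] is of the same kind.

Pieczynski [15] proved that ICE is consistent for independent data, assuming that a deterministic version of the iteration converges. This leaves two questions for Markov fields. Does the assumption hold when the estimator is not the maximum likelihood? Can the dependence be controlled at the strong interactions used in imaging, where phase transitions occur?

For completely observed fields, pseudo-likelihood estimators are asymptotically normal in spite of phase transitions [5], and larger blocks improve their efficiency [11]. For hidden fields, the maximum likelihood estimator is consistent at all temperatures [4], and the Hessian of the likelihood was studied under Dobrushin's condition in [19]. Local convergence of EM for hidden chains is treated in [18]. None of these results concerns ICE.

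Section 2 gives a convergence theorem for ICE with blocks, with no mixing assumption on the law of the labels. Section 3 verifies its hypotheses for attractive planar fields. Section 4 shows that the block size cannot be chosen in advance, and in particular that Besag's estimator can make ICE unstable. Section 5 compares ICE with EM.

## 2. CONVERGENCE OF ICE WITH BLOCKS

Two distinct sites of $\mathbb Z^d$ are neighbours if $|i-j|_\infty\le R$. Distances refer to this graph, and $\Lambda(i,r)$ is the ball of centre $i$ and radius $r$. On a finite set $V$, the labels $x_i\in\{1,\dots,k\}$ and the observations $y_i$ have the density

$$p_\theta(x,y)\propto\exp\Big[\sum_{i\in V}\Phi(x_i)+\sum_{\{i,j\}\cap V\ne\emptyset}\Phi_{ij}(x_i,x_j)\Big]\prod_{i\in V}f_\varphi(y_i|x_i),\tag{1}$$

where the second sum is over neighbours. The labels outside $V$ form a known boundary condition $\eta$. They may take an extra value that does not interact, so free boundaries are included.

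The potentials are translation invariant and affine in a parameter $\alpha$. The noise is an exponential family,
$$f_\varphi(y|a)=f_0(y|a)\exp[\varphi\cdot t(a,y)-c_a(\varphi)],\qquad f_0>0.$$
The parameter $\theta=(\alpha,\varphi)$ ranges over a compact convex set $\Theta$, near which the $c_a$ are finite. The true value $\theta^*$ is interior to $\Theta$. Quantities written without a parameter are taken at $\theta^*$.

Let $V=\{1,\dots,L\}^d$ and $n=L^d$, with $L$ a multiple of $b$. Divide $V$ into cubic blocks $B$ of side $b$. With $z=(x,y)$, put

$$\mathcal L(\theta)=\sum_B\log p_\theta(z_B|z_{B^c}),\qquad \psi_B=\nabla\log p_\theta(z_B|z_{B^c}),\qquad\Psi=\sum_B\psi_B,\qquad S=\nabla\log p_\theta(z).$$

The complete-data estimator $\hat\theta(x,y)$ is a measurable maximizer on $\Theta$ of the concave function $\mathcal L$. For $b=1$, $\mathcal L$ is Besag's criterion plus the usual log-likelihood of the noise. Exact ICE is the iteration

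$$\theta^{q+1}=F(\theta^q),\qquad F(\theta)=E_\theta[\hat\theta(X,Y)|Y].\tag{2}$$

Simulated ICE draws $x^q_1,\dots,x^q_l$ independently from $p_{\theta^q}(x|Y)$ and sets

$$\theta^{q+1}=[\hat\theta(x_1^q,Y)+\dots+\hat\theta(x_l^q,Y)]/l.\tag{3}$$

Write $B\approx B'$ for equal or neighbouring blocks. As in Louis's formula [13], we describe the variance by posterior moments:

$$H=-E[\nabla\Psi|Y],\quad C=\mathrm{Cov}(\Psi,S|Y),\quad M=\mathrm{Var}(\Psi|Y),\quad\Sigma=\sum_{B\approx B'}E[\psi_B\psi_{B'}^T|Y]-M.\tag{4}$$

None of them involves the partition function on $V$. Put $D=H-C$, $J=H^{-1}C$, and

$$\mathcal V_\infty=D^{-1}\Sigma D^{-T},\qquad\mathcal V_l=\mathcal V_\infty+\frac1l\sum_{j\ge0}J^jH^{-1}MH^{-1}(J^j)^T.$$

Finally, let $U\subset\Theta$ be a ball centred at $\theta^*$. For $A\subset V$, consider the law of $X_A$ under $\theta$, given $Y$ and given the labels of all sites of $V$ at distance more than $r$ from $A$. Let $\tau(A,r)$ be the supremum, over $\theta\in U$ and over two choices of these labels, of the total variation distance between the two resulting laws.

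**Theorem**

*Assume the following.*

*(i) There are $U$ and $K,c>0$ such that $E\,\tau(A,r)\le K|A|e^{-cr}$ for every finite $V$ and all $\eta$, $A$, $r$.*

*(ii) For every unit vector $u$ there are a finite window $\Lambda$ and a bounded function $\chi(y_\Lambda)$ with this property: in the model on $\Lambda$, for all boundary labels in $\{1,\dots,k\}$, one has $E\chi=0$ and $u\cdot\nabla_\theta E_\theta\chi>0$ at $\theta^*$.*

*Then there exist $b_0$ and $\rho<1$ such that for each $b\ge b_0$ there are $r_1,K_1>0$ for which the following holds as $n\to\infty$, whatever the boundary conditions.*

*(a) With probability tending to one, $F$ has a fixed point $\bar\theta_n$, and the sequence (2) satisfies $|\theta^q-\bar\theta_n|\le K_1\rho^q$ for all $q$ and all $\theta^0$ with $|\theta^0-\theta^*|\le r_1$.*

*(b) $\mathcal V_\infty^{-1/2}(\bar\theta_n-\theta^*)$ converges in law to $N(0,I)$.*

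*(c) Let $l\ge1$ be fixed, $q(n)/\log n\to\infty$ and $q(n)/n\to0$. For the sequence (3) started within $r_1$ of $\theta^*$, $\mathcal V_l^{-1/2}(\theta^{q(n)}-\theta^*)$ converges in law to $N(0,I)$.*

*The eigenvalues of $n\mathcal V_\infty$ and $n\mathcal V_l$ lie in $[1/K_1,K_1]$ with probability tending to one. In (b) and (c), the matrices (4) may be evaluated at any consistent estimate of $\theta^*$.*

*Proof.* The letters $K,c$ denote positive constants that do not depend on $V$ or $\eta$. For any set $B$, $\psi_B$ is the score of the model on $B$ with boundary condition $x_{B^c}$. Hence

$$E[\psi_B|Z_{B^c}]=0,\qquad S-\psi_B\text{ is a function of }Z_{B^c}.\tag{5}$$

In particular, $\psi_B$ and $\psi_{B'}$ are orthogonal unless $B\approx B'$.

Call $\sum_{i\in V}v_i$ a *local sum* if the following two conditions hold. First, $v_i$ depends only on $z_{\Lambda(i,r_0)}$, for a fixed $r_0$, and possibly on a parameter in $\Theta$. Second, $|v_i|\le m_i(y)$, where each moment of $m_i(Y)$ given $X$ is uniformly bounded. Up to an additive constant, $S$ is a local sum $\sum_js_j$ with $r_0=1$. For fixed $b$, the sums $\Psi$ and $\sum_{B\approx B'}\psi_B\psi_{B'}^T$ are local, and so are their derivatives.

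Let $\kappa_\theta(\cdot|Y)$ denote a joint posterior cumulant. For terms of local sums, (i) gives

$$\big\|E[v_i|Y,X_A]-E[v_i|Y]\big\|_2\le Ke^{-c\,\mathrm{dist}(i,A)},\tag{6}$$

$$E\sup|\kappa_\theta(v^1_{i_1},\dots,v^p_{i_p}|Y)|\le Ke^{-c\,\mathrm{diam}\{i_1,\dots,i_p\}}.\tag{7}$$

The supremum is over $\theta\in U$ and the parameters of the $v$'s. For (6), the difference is at most $2m_i\tau$, and we use the Cauchy–Schwarz inequality with $\tau\le1$. For (7) with $p\ge2$, split the sites into two groups at distance at least $\mathrm{diam}/(p-1)$. The joint posterior law of the two groups of variables is within $\tau$ of a product law, under which the cumulant vanishes. The cumulant is therefore at most $Km_{i_1}\cdots m_{i_p}\tau$.

**Step 1: an information inequality.** Consider the model on any union $V'$ of blocks, with $n'$ sites and any boundary condition. Let $H',C',M',\Sigma',D'$ be the expectations of the matrices $H,C,M,\Sigma,D$ in this model. By (5),

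$$H'=\sum_BE\psi_B\psi_B^T=E\Psi S^T,\qquad\Sigma'=\mathrm{Var}\,E[\Psi|Y],\qquad D'=\mathrm{Cov}(E[\Psi|Y],E[S|Y]).\tag{8}$$

We claim that for all large $b$, with $c>0$ and $\rho_0<1$ independent of $b$,

$$H'\ge cn'I,\qquad\Sigma'\ge cn'I,\qquad\|H'^{-1/2}C'H'^{-1/2}\|\le\rho_0.\tag{9}$$

No constant in this step depends on $b$. Put
$$g_B=E[\psi_B|Y,X_{B^c}],\qquad G=\sum_BEg_Bg_B^T,\qquad W=\sum_BE\,\mathrm{Var}(\psi_B|Y,X_{B^c}),$$
so that $H'=G+W$. Applying (7) to the score of the model on each block gives $W\le Kn'I$.By compactness of the unit sphere, finitely many pairs $(\Lambda,\chi)$ suffice in (ii), with derivative at least $c$. Fix $u$. In each block place at least $cb^d$ disjoint translates of its window, at distance more than 1 from the complement of the block. Let $\chi_B$ be the sum of the corresponding translates of $\chi$.

Each translate is centred given everything outside its window. With (5), this gives
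$$E\chi_B^2\le Kb^d,\qquad E[\chi_B\,u\cdot\psi_B]\ge cb^d,\qquad E[\chi_B\chi_{B'}]=0,\quad E[\chi_B\psi_{B'}]=0\quad(B'\ne B).$$
Since $\chi_B$ is a function of $Y$, the Cauchy–Schwarz inequality yields $u^TGu\ge cn'$ and $u^T\Sigma'u\ge cn'$. Consequently $0\le W\le(1-c)H'$.

Let $\partial B$ be the set of sites of $V'\setminus B$ neighbouring $B$. The variable $g_B$ depends on $X$ only through $X_{\partial B}$. By (5) and the law of total covariance,

$$C'=W+\sum_BE[g_B\zeta_B^T],\qquad\zeta_B=E[S|Y,X_{\partial B}]-E[S|Y].$$

At most $Kb^{d-1/2}$ sites lie within $\sqrt b$ of $\partial B$. By (7), their terms $s_j$ contribute to $\zeta_B$ a variable of second moment at most $Kb^{d-1/2}$. By (6), the other terms contribute a variable of bounded $L^2$ norm. Thus $\sum_BE|\zeta_B|^2\le Kn'b^{-1/2}$, and
$$|u^T(C'-W)v|\le(u^TGu)^{1/2}(Kn'b^{-1/2})^{1/2}|v|\le Kb^{-1/4}(u^TH'u)^{1/2}(v^TH'v)^{1/2}.$$
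The norm in (9) is at most $1-c+Kb^{-1/4}$, which proves the claim. We used no upper bound on $H'/n'$, which may grow with $b$ at a critical point.

**Step 2: averaging without ergodicity.** From now on $b$ is fixed. Let $\nu=\lceil\log^2n\rceil$. Let $\Gamma\subset V$ be a union of blocks forming walls of thickness $bR$, with period $\nu^2bR$ in each coordinate. Given $X_\Gamma$, the data in the cells between the walls are independent. Primes now refer to the model on $V'=V\setminus\Gamma$ with boundary condition $(\eta,X_\Gamma)$.

We claim that, for any fixed local sums, with probability tending to one,

$$\sum_{i_1,\dots,i_p}\sup|\kappa_\theta(v^1_{i_1},\dots,v^p_{i_p}|Y)|\le Kn,\tag{10}$$

and that

$$(H,C,M,\Sigma)=(H',C',M',\Sigma')+o_P(n).\tag{11}$$

Write $\kappa$ for a cumulant in (10), and $\kappa'$ for the same cumulant given $(Y,X_\Gamma)$. The bound (7) holds for $\kappa'$ conditionally on $X_\Gamma$, since (i) applies to $V'$. Discard the tuples of diameter more than $\nu$ and those with $\mathrm{dist}(i_1,\Gamma)\le5\nu$. By (7), their total contribution has expectation $o(n)$, both for $\kappa$ and for $\kappa'$.

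For a remaining tuple, let $\kappa^\circ$ be the cumulant given $Y$ and given that all labels in $V\setminus\Lambda(i_1,3\nu)$ equal 1. By (i),
$$E\sup|\kappa-\kappa^\circ|+E\sup|\kappa'-\kappa^\circ|\le Ke^{-c\nu},$$
and these errors have a negligible sum. Moreover, $\kappa^\circ$ is a function of $Y_{\Lambda(i_1,3\nu)}$, so it involves a single cell. Chebyshev's inequality, conditionally on $X_\Gamma$, now gives
$$\sum\kappa=E\Big[\sum\kappa^\circ\Big|X_\Gamma\Big]+o_P(n)=E\Big[\sum\kappa'\Big|X_\Gamma\Big]+o_P(n).$$
This proves (11). The same argument with $\sup|\kappa|$ in place of $\kappa$ proves (10).

Next put $\bar\Psi=E[\Psi|Y]$. By (5), $E|\bar\Psi|^2\le Kn$. We also have

$$\bar\Psi=E\Big[\sum_{B\subset V'}\psi_B\Big|Y,X_\Gamma\Big]+o_P(\sqrt n).\tag{12}$$

Indeed, (6) handles the blocks farther than $\nu$ from $\Gamma$. Any fixed sum of the other $\psi_B$ has second moment $o(n)$ by (5), and so do its conditional expectations.

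Given $X_\Gamma$, the main term in (12) is a sum of independent centred vectors, one for each cell. Their third moments are bounded by a power of $\log n$, and their total covariance is $\Sigma'\ge cnI$. By Lyapunov's theorem, this term multiplied by $\Sigma'^{-1/2}$ tends to $N(0,I)$ conditionally on $X_\Gamma$, uniformly in $X_\Gamma$. Conditional centring thus replaces mixing, as in [5].

**Step 3: the ICE map.** Set
$$H(\theta',\theta)=-E_\theta[\nabla\Psi(\theta')|Y],\qquad C(\theta',\theta)=\mathrm{Cov}_\theta(\Psi(\theta'),S(\theta)|Y).$$
Differentiating a posterior cumulant in $\theta$ adds $S(\theta)$ to its arguments. By (9)–(11), the following hold on an event whose probability tends to one:

- these two matrices and those in (4) are bounded by $Kn$ and are $Kn$-Lipschitz in the parameters;
- the posterior cumulants of orders 2 to 4 of $\Psi$, $\nabla\Psi$ and $S$ are at most $Kn$;
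- $H\ge cnI$ and $|\bar\Psi|\le n^{2/3}$.

We work on this event. The concave function $\theta'\mapsto E_\theta[\mathcal L(\theta')|Y]$ has gradient $\bar\Psi+O(n|\theta-\theta^*|)$ at $\theta^*$. For $\theta$ in a small fixed ball it therefore has a unique interior maximizer $\theta^+$, and
$$|\theta^+-\theta^*|\le K(|\theta-\theta^*|+|\bar\Psi|/n).$$
Put $H^+=H(\theta^+,\theta)$ and $e=(|\Psi(\theta^+)|+\|\nabla\Psi(\theta^+)+H^+\|)/n$. Both $\Psi(\theta^+)$ and $\nabla\Psi(\theta^+)+H^+$ are centred under $p_\theta(x|Y)$, so $E_\theta[e^4|Y]\le K/n^2$. Furthermore,

$$|\hat\theta-\theta^+-(H^+)^{-1}\Psi(\theta^+)|\le Ke^2.\tag{13}$$

When $e$ is below a small constant, (13) follows from concavity and Taylor's formula, because the third derivatives of $\mathcal L/n$ are bounded. Otherwise it follows from the boundedness of $\Theta$.

Now $\nabla F(\theta)=\mathrm{Cov}_\theta(\hat\theta,S(\theta)|Y)$, and the posterior variance of $S$ is $O(n)$. So (13) gives $\nabla F(\theta)=(H^+)^{-1}C(\theta^+,\theta)+O(n^{-1/2})$ and $F(\theta)=\theta^++O(1/n)$. Hence

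$$\nabla F(\theta)=J+O(|\theta-\theta^*|+n^{-1/3}),\qquad F(\theta^*)=\theta^*+H^{-1}\bar\Psi+O_P(1/n).\tag{14}$$

Also $\mathrm{Var}_\theta(\hat\theta|Y)=O(1/n)$. Of the inequalities (9), only the lower bound on $H'$ has been used for (14).

**Step 4: conclusion.** The norm $\|u\|_H=(u^THu/n)^{1/2}$ is uniformly equivalent to the Euclidean norm. Let $\rho=(1+\rho_0)/2$. By (9), (11) and (14), with probability tending to one, $F$ is a $\rho$-contraction on a $\|\cdot\|_H$-ball $\mathcal B$ of fixed radius around $\theta^*$. It also maps $\mathcal B$ into the concentric ball smaller by the factor $(1+\rho)/2$. This proves (a), with $\bar\theta_n-\theta^*=O_P(n^{-1/2})$. By (14),
$$\bar\theta_n-\theta^*=D^{-1}\bar\Psi+o_P(n^{-1/2}),$$
and Step 2 gives (b). The last two assertions of the theorem follow from (9), (11) and the Lipschitz bounds.

For (c), write $\theta^{q+1}=F(\theta^q)+\varepsilon_q$. While $\theta^q\in\mathcal B$, the error $\varepsilon_q$ is centred with variance $O(1/n)$ given $Y$ and the past. The probability of leaving $\mathcal B$ within $q(n)$ steps is thus $O(q(n)/n)$. On the event of no exit, the contraction bounds the mean square of $\theta^q-\bar\theta_n$ by $K\rho^{2q}+K/n$. Hence, for fixed $m$ and $q=q(n)$,
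$$\theta^q-\bar\theta_n=\sum_{j<m}J^j\varepsilon_{q-1-j}+J^m(\theta^{q-m}-\bar\theta_n)+o_P(n^{-1/2}).$$

By (13) and (10), each $\sqrt n\,\varepsilon_{q-1-j}$ equals, up to $o_P(1)$, a conditionally centred vector with covariance $nH^{-1}MH^{-1}/l+o_P(1)$. Its cumulants of each order $p\ge3$ are $O_P(n^{1-p/2})$. Its conditional characteristic function is therefore the Gaussian one, up to $o_P(1)$.

By (11), all the matrices involved can be replaced by functions of $X_\Gamma$. Condition successively on the past, apply the conditional limit theorem of Step 2 to $\bar\theta_n$, and then let $m\to\infty$. This gives (c). ∎

The simulation term in $\mathcal V_l$ has the form known for stochastic EM with independent data [14]. A restriction on $\theta^0$ is to be expected, since even independent Gaussian mixtures have spurious likelihood maxima [12].

## 3. ATTRACTIVE PLANAR FIELDS

The field is *attractive* if, for all neighbours and all $a,a'<k$,

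$$\Phi_{ij}(a+1,a'+1)+\Phi_{ij}(a,a')\ge\Phi_{ij}(a+1,a')+\Phi_{ij}(a,a'+1).\tag{15}$$

Examples are the ferromagnetic Ising models with any finite neighbourhood and any external field, and the grey-level potentials $-\beta|a-a'|$ and $-\beta(a-a')^2$ with $\beta>0$.

**Proposition 1**

*Let $d=2$. Assume that the field is attractive for all $\theta$ near $\theta^*$, and that the $k$ densities $f_{\varphi^*}(\cdot|a)$ are linearly independent. Then (i) holds.*

*Hypothesis (ii) also holds if, in addition:*

*(A) distinct values of $\alpha$ give distinct conditional laws of a label given its neighbours;*

*(B) for each direction $v\ne0$ of $\varphi$, the derivatives $\partial_vf_{\varphi^*}(\cdot|a)$ are not all zero, and the nonzero ones, together with the $k$ densities, are linearly independent.*

Condition (B) is void when the densities are known. It holds for minimally parametrized Gaussian classes that are pairwise distinct, because nonzero polynomial multiples of distinct Gaussian densities are linearly independent. The Theorem thus applies to the planar Ising model with unknown interaction, external field, class means and class variances, for every $\beta^*>0$ and however much the two distinct classes overlap.

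Qualitative forgetting for monotone mixing fields is proved in [16]. Exponential decay for the planar Ising model in an independent Gaussian field is due to [1, 7], and [20] uses estimates of this type for Gaussian observations. We use the cluster swapping of [17] and the general plan of [1, 7]. The volume bound in Step 2 below comes instead from the fact that $Y$ is generated by the model.

*Proof.* Fix $V$ and $\eta$, and absorb $\eta$ into the one-site terms. For a centre $i$, put $\Lambda_r=V\cap\Lambda(i,r)$ and $\partial_r=\Lambda_r\setminus\Lambda_{r-1}$. Let $\pi^\xi$ be the posterior law on $\Lambda_{3N}$ given the labels $\xi$ on $\partial_{3N+1}$. Write $+$ and $-$ for the constant configurations $k$ and $1$.

The observations enter only through one-site factors. So (15) and Holley's inequality [9] show that $\pi^\xi$ is stochastically increasing in $\xi$. Put $\Delta_j=\pi^+(x_j)-\pi^-(x_j)\ge0$, where $\pi(x_j)$ denotes a mean.

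**Step 1: percolation.** Draw $x$ from $\pi^+$ and, independently, $x'$ from $\pi^-$, each extended by its boundary labels. Consider the edges $\{j,j'\}$ meeting $\Lambda_{3N}$. If $x_j>x'_j$ and $x_{j'}>x'_{j'}$, open the edge independently with probability $1-e^{-w}$, where
$$w=\Phi_{jj'}(x_j,x_{j'})+\Phi_{jj'}(x'_j,x'_{j'})-\Phi_{jj'}(x_j,x'_{j'})-\Phi_{jj'}(x'_j,x_{j'}).$$
All other edges are closed. By (15), the opening probability increases with $x$ and decreases with $x'$. It is also bounded away from 1.

Given the unordered pairs $\{x_j,x'_j\}$, the nonzero signs of $x_j-x'_j$ form a ferromagnetic Ising model with no external field and with plus boundary condition. Our open edges are the edges of its positive clusters in the Edwards–Sokal coupling [9]. In that coupling, clusters that do not touch the boundary have symmetric signs. Hence

$$P(j\leftrightarrow\partial_{3N+1}|Y)\le\Delta_j\le k\,P(j\leftrightarrow\partial_{3N+1}|Y).\tag{16}$$

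This argument applies to balls of any radius. Let $\omega_\theta(i)=P(\Lambda_N\leftrightarrow\partial_{3N+1}|Y)$, computed with the parameter $\theta$. It is a function of $Y_{\Lambda_{3N}}$.

**Step 2: the boundary cluster has volume $O(N)$.** Take $\theta=\theta^*$ and condition on the true labels $\xi$ on $\partial_{3N+1}$. Put
$$a_r^+=\sum_{j\in\Lambda_r}E[\pi^+(x_j)-\pi^\xi(x_j)],\qquad a_r=\sum_{j\in\Lambda_r}E\Delta_j.$$
For $r<3N$, let $P_r$ be the true law of $(X_{\Lambda_r},Y_{\Lambda_{3N}})$. Let $Q_r$ be the law obtained by keeping the observations and redrawing the labels from $\pi^+$.

On $\Lambda_r$, both $\pi^+$ and $\pi^\xi$ are mixtures of the same conditional laws, indexed by the labels on $\partial_{r+1}$. Changing one of those labels changes the conditional log-density by at most $K$. A monotone coupling and the joint convexity of relative entropy give

$$\mathrm{KL}(Q_r\|P_r)\le K(a^+_{r+1}-a^+_r).\tag{17}$$

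By linear independence there is a bounded function $\chi_0$ with $E[\chi_0(Y_j)|X_j=a]=a$ for all $a$. Let $T=\sum_{j\in\Lambda_r}(x_j-\chi_0(y_j))$, so that $Q_r(T)=a_r^+$. Under $P_r$, given the labels, $T$ is a sum of at most $KN^2$ independent bounded centred terms. Hence $\log P_r(e^{sT})\le KN^2s^2$. The entropy inequality gives
$$s\,a_r^+\le\mathrm{KL}(Q_r\|P_r)+KN^2s^2\qquad(s>0).$$
Optimize in $s$, use (17), and argue in the same way with $\pi^-$. We obtain

$$a_r^2\le KN^2(a_{r+1}-a_r).\tag{18}$$

Suppose $a_{2N}\ge N$. Since $a_{r+1}-a_r\le KN$, we have $a_{r+1}\le Ka_r$ for $2N\le r<3N$. Then (18) gives $1/a_r-1/a_{r+1}\ge c/N^2$. Summing over these $N$ values of $r$ shows that, in all cases, $a_{2N}\le KN$.

**Step 3: crossings are rare.** Let $\mathcal C_r$ be the set of sites of $\partial_r$ joined to $\partial_{3N+1}$ by open edges that each have an endpoint outside $\Lambda_r$. Condition on $Y,x,x'$ and on all edges with an endpoint outside $\Lambda_r$. With probability at least $c^{|\mathcal C_r|}$, all the other edges meeting $\mathcal C_r$ are closed. In that case $\Lambda_{r-1}$ is not joined to the boundary.

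The events $\{\mathcal C_r\ne\emptyset,\ \Lambda_{r-1}\not\leftrightarrow\partial_{3N+1}\}$ are disjoint. Therefore, for every integer $m$,
$$\sum_{N<r\le2N}P(1\le|\mathcal C_r|\le m)\le c^{-m}.$$
A crossing from $\Lambda_N$ to the boundary makes all these $\mathcal C_r$ nonempty. Also $\sum_{N<r\le2N}E|\mathcal C_r|\le a_{2N}$ by (16). Markov's inequality yields
$$E\,\omega_{\theta^*}(i)\le c^{-m}/N+K/m,$$
uniformly in $V,\eta,\xi,i$. Given $\delta>0$, choose $m$ and then $N$ so that this is at most $\delta$.

For this $N$ there are finitely many local shapes and boundary labels, up to translation. By dominated convergence there is a ball $U$, on which (15) holds, such that $\bar\omega(i)=\sup_{\theta\in U}\omega_\theta(i)$ satisfies

$$E[\bar\omega(i)\,|\,Z_{V\setminus\Lambda(i,3N)}]\le2\delta.\tag{19}$$

**Step 4: exponential decay.** Apply Step 1 to $V\cap\Lambda(j,r)$ with $r\ge8N$, and write $\Delta_j^{(r)}$ for the difference of means at its centre. Tile the plane by squares of side $NR$, and mark one site in each tile.

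An open path from $j$ to the boundary meets every tile of some connected set of $m=\lfloor r/4N\rfloor$ tiles containing the tile of $j$, with diagonal adjacency allowed. For an absolute constant $K_0$, there are at most $K_0^m$ such sets. Each contains at least $m/K_0$ marked sites $i$ whose balls $\Lambda(i,3N+1)$ are disjoint and lie in $\Lambda(j,r)$.

The path makes a crossing in each of these balls. Given $Y$, and given $x,x'$ outside the balls $\Lambda(i,3N)$, these crossings are independent. By monotonicity their probabilities are at most $\bar\omega(i)$, for all $\theta\in U$. So (16) and (19) give
$$E\sup_{\theta\in U}\Delta_j^{(r)}\le k\,[K_0(2\delta)^{1/K_0}]^m.$$
Choose $\delta$ so that the bracket is less than 1. Monotone coupling gives $\tau(A,r)\le2\sum_{j\in A}\sup_U\Delta_j^{(r)}$, which proves (i).

**Step 5: hypothesis (ii).** Suppose first that the noise component $v$ of $u$ is nonzero. By (B), there is a bounded $\chi(y_0)$ with mean zero in every class and with $\int\chi\,\partial_vf_{\varphi^*}(\cdot|a)=1$ for every nonzero derivative. It satisfies (ii).

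If $v=0$, let $w(x)=u\cdot\psi_{\{0\}}$, which is not identically zero by (A). Choose bounded functions $e_a$ with $\int e_af_{\varphi^*}(\cdot|a')=1_{[a=a']}$. On the window $\Lambda(0,1)$, set

$$\chi(y)=\sum_xw(x)\prod_je_{x_j}(y_j).\tag{20}$$

Then $E[\chi|X]=w(X)$. By (5), $E\chi=0$ and $u\cdot\nabla_\theta E_\theta\chi=Ew^2>0$. ∎

## 4. INSTABILITY WITH BLOCKS OF PRESCRIBED SIZE

Consider labels $\pm1$ on $\mathbb Z^2$, with the four-neighbour Ising law
$$p(x)\propto\exp\Big[\beta\sum_{\{i,j\}}x_ix_j+h\sum_ix_i\Big],$$
where $h$ is known. The observations are binary, and the two error probabilities depend on one unknown parameter:

$$f_\varphi(y|a)\propto f_0(y|a)\exp(\varphi\,t_a1_{[y\ne a]}),\qquad f_0(-a|a)=\epsilon.\tag{21}$$

Thus $\theta=(\beta,\varphi)$, and we take $\varphi^*=0$.

**Proposition 2**

*Let $b\ge1$, $h\ne0$ and $0<\epsilon<1/2$. For every small enough $\beta^*>0$ there are constants $t_+,t_-$ for which the model satisfies (i) and (ii), and yet the following holds. For some $r,c>0$, with probability tending to one, $\nabla F(\theta)$ has a real eigenvalue at least $1+c$ at every $\theta$ with $|\theta-\theta^*|\le r$. In particular, ICE has no stable fixed point in that ball.*

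*Proof.* Write $\beta$ for $\beta^*$ and put $\mu=\tanh h$. Choose $\lambda$ strictly between $4\mu b/(b+1)$ and $4\mu$, and set
$$\gamma=4\mu-2\lambda,\qquad q_a=-\frac{e^{-a(h+\beta\gamma)}}{4\beta\cosh h},\qquad t_a=\frac{(1-2\epsilon)q_a}{\epsilon(1-\epsilon)}.$$
At $\varphi=0$ we then have $\partial_\varphi f_\varphi(\cdot|a)=q_a[f_0(\cdot|-a)-f_0(\cdot|a)]$.

Let $\sigma_i$ be the sum of the four labels adjacent to $i$. Reversing $x_i$ multiplies $p(x)$ by $e^{-2x_i(\beta\sigma_i+h)}$. Differentiating $p_\theta(y)$ and making this change of variable gives

$$E[S_\varphi|Y]=E[Q|Y],\qquad Q=\sum_iq_{x_i}\big(e^{-2\beta x_i(\sigma_i-\gamma)}-1\big).\tag{22}$$

On $V'$, define $\langle A,A'\rangle=\mathrm{Cov}(E[A|Y],E[A'|Y])/n$. Since $\Psi_\varphi=S_\varphi$, (8) and (22) give

$$\frac{D'}n=\begin{pmatrix}\langle\Psi_\beta,S_\beta\rangle&\langle\Psi_\beta,Q\rangle\\\langle Q,S_\beta\rangle&\langle Q,Q\rangle\end{pmatrix}.\tag{23}$$

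Put $\tilde x_i=x_i-\mu$, $T_1=\sum_i\tilde x_i$ and $T_2=\sum_{\{i,j\}}\tilde x_i\tilde x_j$. Let $T_2^\partial$ be the part of $T_2$ carried by edges between different blocks, which are a fraction $1/b$ of all edges.

As $\beta\to0$, the terms of the three local sums in (23) converge uniformly. In particular, the $i$-th term of $Q$ tends to $\tilde x_i(\sigma_i-\gamma)/2$. Up to constants and $o(n)$ terms at the boundary of $V'$, the limits are
$$S_\beta\to T_2+4\mu T_1,\qquad\Psi_\beta\to T_2+T_2^\partial+4\mu T_1,\qquad Q\to T_2+\lambda T_1.$$

We may pass to this limit in (23), uniformly in $V'$ and its boundary condition. Indeed, for local sums,
$$n\langle A,A'\rangle=\sum_{i,j}\big[\mathrm{Cov}(A_i,A'_j)-E\,\mathrm{Cov}(A_i,A'_j|Y)\big].$$
For $\beta\le1/8$, both the prior and the posterior satisfy Dobrushin's condition, whatever $y$ is. His comparison theorem [8, Chapter 8] bounds both covariances by $Ke^{-c|i-j|}$. It also shows that each local marginal is within $O(\beta)$ of its value at $\beta=0$.

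At $\beta=0$, the variables $E[\tilde X_i|Y]$ are independent and centred, with a common variance $s>0$. Hence, up to $o(1)$,
$$\langle T_1,T_1\rangle=s,\qquad\langle T_2,T_2\rangle=2s^2,\qquad\langle T_2^\partial,T_2\rangle=2s^2/b,$$
and $T_1$ is orthogonal to $T_2$ and $T_2^\partial$. For small $\beta$ and large $n$, the matrix (23) is therefore arbitrarily close to
$$\begin{pmatrix}1+1/b&4\mu\\1&\lambda\end{pmatrix}\begin{pmatrix}2s^2&0\\0&s\end{pmatrix}\begin{pmatrix}1&1\\4\mu&\lambda\end{pmatrix}.$$
Its determinant is $2s^3[(1+1/b)\lambda-4\mu](\lambda-4\mu)$, which is negative by the choice of $\lambda$.

Hypothesis (i) follows from Proposition 1. For (ii), apply (20) to
$$w(x)=[x_0-\tanh(\beta\sigma_0+h)]\,[c_1+c_2(\sigma_0-4\mu)].$$
Then $E\chi=0$. By (22), $\nabla_\theta E_\theta\chi=(E[wS_\beta],E[wQ])$. Put $v=1-\mu^2$. As $\beta\to0$, this vector tends to
$$(4\mu vc_1+4v^2c_2,\ \lambda vc_1+4v^2c_2)$$
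for every boundary condition on $\Lambda(0,1)$. This linear map of $(c_1,c_2)$ is invertible because $\lambda\ne4\mu$. So (ii) holds for small $\beta$.

Now fix such a small $\beta$. The matrix $H'$ is diagonal. Its entries lie between $cn$ and $Kn$, since every local configuration has probability bounded below. Thus (11) and (14) apply. As $I-J=H^{-1}D$, with probability tending to one we have $\det(I-\nabla F)\le-c$ and $\|\nabla F\|\le K$ on a fixed ball around $\theta^*$. A real $2\times2$ matrix with these properties has a real eigenvalue at least $1+c/(1+K)$. ∎

With complete data, the pseudo-likelihood is consistent in this model. The failure arises because it weights $T_1$ and $T_2$ differently from the likelihood, and the noise score has an intermediate weighting. By the Theorem, larger blocks restore convergence in the same model.

On the line there is an exact degeneracy of the same kind. For $h=0$ and $b=1$, checking the cases $x_i\sigma_i\in\{-2,0,2\}$ shows that the pseudo-score for $\beta$ at an interior site is $2(1-e^{-2\beta x_i\sigma_i})/\sinh4\beta$. By the change of variable used for (22), its conditional expectation is proportional to that of the score for a symmetric error rate. Apart from the two end sites, the two equations $E_\theta[\Psi(\theta)|Y]=0$ are then identical.

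## 5. ICE AND EM

Conditioning a complete-data estimating equation on the observations is a known generalization of EM [10]. EM itself corresponds to $\Psi=S$. In that case $D'$ in (8) is a Fisher information, so the negative determinant of Section 4 cannot occur. Step 1 of the Theorem shows that large blocks recover enough of this positivity. When the labels are mixing, they also recover the precision of the likelihood.

**Proposition 3**

*Assume (i) and (ii). Assume also that the bound in (i) holds at $\theta^*$ for the law of the labels alone, without observations. Let $\mathcal I_n=\mathrm{Var}\,E[S|Y]$ be the Fisher information of the observed image. Then, for all large $b$,*
$$n\|\mathcal V_\infty-\mathcal I_n^{-1}\|\le Kb^{-1/8}+o_P(1),$$
*with $K$ independent of $b$.*

The additional assumption holds, for instance, for the nearest-neighbour ferromagnetic Ising model at every temperature above the critical one [6].

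*Proof.* The estimates (6) and (7) now also hold for the field $Z$ at $\theta^*$, without conditioning on $Y$. Work first on $V'$, and put $S_B=\sum_{j\in B}(s_j-Es_j)$. Then
$$E|S_B|^2\le Kb^d,\qquad\sum_{B\ne B'}|E\,S_B\cdot S_{B'}|\le Kn/b.$$
By (5), $\psi_B=\sum_j(s_j-E[s_j|Z_{B^c}])$. Separating the sites within $\sqrt b$ of $\partial B$, as in Step 1 of the Theorem, gives $E|\psi_B-S_B|^2\le Kb^{d-1/2}$. Therefore
$$E\,\psi_B\cdot\psi_{B'}=E\,S_B\cdot S_{B'}+O(b^{d-1/4}).$$
By (5) again, each of $E|S|^2$, $E\,\Psi\cdot S$ and $E|\Psi|^2$ equals $\sum_BE|S_B|^2+O(nb^{-1/4})$. Thus $E|\Psi-S|^2\le Knb^{-1/4}$. By (8), both $D'$ and $\Sigma'$ are within $Knb^{-1/8}$ of the Fisher information $\mathcal I'$ of the model on $V'$.

It remains to compare $\mathcal I'$ with $\mathcal I_n=\mathrm{Var}\,S-E\,\mathrm{Var}(S|Y)$. Expand both as sums of covariances, and discard the same tuples as in Step 2 of the Theorem. The remaining terms $s_i$, $s_is_j$ and $\kappa^\circ$ depend on sites farther than $\nu$ from $\Gamma$. By the mixing assumption, conditioning on $X_\Gamma$ changes their expectations by $O(e^{-c\nu})$. Hence $\mathcal I'=\mathcal I_n+o_P(n)$. The result follows from (11) and $\Sigma'\ge cnI$. ∎

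## 6. CONCLUSION

A consistent complete-data estimator does not make ICE valid in a Markov field: Besag's pseudo-likelihood can make the true parameter unstable, and no block size works for all models. Under (i) and (ii), however, a given model is handled by all large enough blocks. ICE then converges geometrically and is asymptotically normal, even with one simulation per iteration. For attractive planar fields satisfying the identifiability conditions of Proposition 1, this holds at every temperature and noise level.

The results are local in $\theta^0$, and they assume exact simulation and a known boundary condition. We give no numerical value for $b_0$. For Potts models with three or more unordered classes, and in dimension three or more, the Theorem applies only where (i) can be verified by other means.
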